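\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\ev}{ev}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathrm{O}}
\newcommand{\Cl}{\mathrm{P}^{\le 2}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{Limits of Monotone Liftings:\\ Full Orbitopes and Polytopes of Small Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaibel and Loos obtained the linear description of the orbisack, the full orbitope with two columns, from a lifting given by a short recursion of minima with nonnegative weights. We prove that no such recursion of polynomial size exists for three or more columns. Call an extended formulation \emph{monotone} if in each of its $\le$-inequalities at most one auxiliary variable has a positive coefficient. The orbisack with $p$ rows has a monotone formulation of size $8p$, but every monotone formulation of a full orbitope with $p$ rows and at least three columns has size $2^{\Omega(\sqrt p)}$. If $k$ auxiliary variables are exempt from the sign condition, the size is still $2^{\Omega(\sqrt{p/(k+1)})}$, although size $O(p)$ suffices for three columns when all are exempt. The same method shows that, for graphs of bounded degree, the polytope of cliques of size at most two has a monotone formulation of polynomial size if and only if the treewidth is at most logarithmic in the number of nodes.
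\end{abstract}

\section{Introduction}

An extended formulation represents a polytope as the projection of a polyhedron that is often far easier to describe. It does not, however, display the inequalities of the polytope itself, and these are what a cutting plane algorithm needs. The \emph{lifting method} of Kaibel and Loos~\cite{KL11} is a way to recover them. One assigns to each point of the original space a candidate preimage, and then looks for valid inequalities that force the candidate into the extension.

The main application in~\cite{KL11} concerns the \emph{full orbitope} $\Orb_{p,q}$, the convex hull of the 0/1-matrices with $p$ rows and $q$ columns whose columns are in lexicographically nonincreasing order. Orbitopes serve to break symmetry in integer programs~\cite{KP08}. For the \emph{orbisack} $\Orb_{p,2}$, the candidate preimage is computed row by row as a minimum of four affine expressions. Unfolding this recursion produces the exponentially many block inequalities of the orbisack, and evaluating it separates them. Orbisacks were studied as a first step towards general~$q$, for which extended formulations of size $O(pq^3)$ exist~\cite{KL10}. Yet the experiments of Loos~\cite{Loos11} found very complicated facets beyond two columns (see also the account in~\cite{BFR21}). This alone does not rule out a short recursion, since even that of the orbisack generates exponentially large coefficients. A similar question arises for the path set polytopes and the polytopes of small cliques in~\cite{KL11}, whose liftings come from Hoffman's circulation theorem and not from formulas.

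In this paper we show that the recursive approach ends exactly at two columns. We work with \emph{monotone} formulations, in which every inequality has at most one auxiliary variable with a positive coefficient (Section~\ref{sec:mono}). They include all recursions of minima with nonnegative real weights, and they also permit cyclic dependencies. In addition, we allow $k$ \emph{free} variables that are exempt from the sign condition. Our main result (Theorem~\ref{thm:orb}) is that, for $q\ge3$, every such formulation of $\Orb_{p,q}$ has size
\[
2^{\Omega\left(\sqrt{p/(k+1)}\right)}.
\]
In particular, a formulation of $\Orb_{p,3}$ of polynomial size needs $\Omega(p/\log^2p)$ free variables, while $O(p)$ suffice. One can optimize over $\Orb_{p,3}$ by a dynamic program with four states per row. So the equivalence of optimization and separation, which holds for compact linear programs~\cite{Martin91}, fails for dynamic programs of this kind even with a constant number of states per stage.

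The proof rests on a general method (Section~\ref{sec:method}), which we first apply to the polytopes of small cliques (Section~\ref{sec:cliques}). For graphs of bounded degree, the size of their monotone formulations turns out to be governed by treewidth. This also gives an exponential bound for path set polytopes. Orbitopes are treated in Section~\ref{sec:orb}. All lower bounds concern exact descriptions under the stated sign condition. They do not exclude liftings or separation algorithms of other kinds.

The closest earlier results are lower bounds for optimization by dynamic programming. They go back to Jerrum and Snir~\cite{JS82}; a polyhedral version is due to Fiorini and Pashkovich~\cite{FP15}. Korhonen~\cite{Kor21} proved that $(\max,+)$-circuits for maximum weight stable sets in graphs of bounded degree have size exponential in the treewidth. Hertrich and Loho~\cite{HL24} bounded the size of input-convex neural networks, which have real weights, from below by extension complexity. Hertrich and Stargalla~\cite{HS26} obtained exponential bounds for such networks for the Birkhoff polytope and the directed spanning tree polytope, both of which have compact formulations. These circuits and networks are acyclic and must compute a prescribed function. Our bounds prescribe only the polytope, and they allow cycles and free variables. Like Korhonen, we use a random solution that defeats all components of a small system at once. The locally consistent values that we then construct are in the spirit of width and degree arguments in proof complexity~\cite{BW01,Gri01}.

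\section{Monotone Liftings}\label{sec:mono}

We write $[p]=\{1,\dots,p\}$ and denote unit vectors by $e_i$. Our guiding example is the extended formulation of the orbisack from \cite[Prop.~5.2]{KL11}. In terms of the partial sums $s_1,\dots,s_p$ of its auxiliary variables, with $s_0=0$, it consists of the following inequalities for $i\in[p]$:
\begin{gather}
s_i\le s_{i-1}+x_{i,1},\quad s_i\le s_{i-1}+1-x_{i,2},\quad s_i\le 2s_{i-1}+x_{i,1}-x_{i,2},\quad s_i\le 1,\label{eq:sack1}\\
s_{i-1}\le s_i,\qquad x_{i,1}-x_{i,2}\le s_i,\qquad x_{i,1}\le1,\qquad 0\le x_{i,2}.\label{eq:sack2}
\end{gather}
The lifting used there sets $s_i$ to the least of the four bounds in~\eqref{eq:sack1}. The block inequalities arise from the condition $s_{i-1}+x_{i,1}-x_{i,2}\ge0$ by repeatedly replacing a variable with one of its bounds.

This works because larger values of earlier variables can only help later on. In general, let $R_0,\dots,R_d$ be disjoint finite index sets, with $R_1,\dots,R_d$ nonempty. Given affine functions $\ell_\rho$ on $\R^m$ and numbers $p_{\rho i}\ge0$, define a \emph{recursive lifting} $\lambda:\R^m\to\R^d$ and a set of \emph{tests} by
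\begin{align}
\lambda_j(x)&=\min_{\rho\in R_j}\Big(\ell_\rho(x)+\sum_{i<j}p_{\rho i}\lambda_i(x)\Big)&&(j\in[d]),\label{eq:rec}\\
0&\le \ell_\rho(x)+\sum_{i\le d}p_{\rho i}\lambda_i(x)&&(\rho\in R_0).\label{eq:test}
\end{align}
Its size is $|R_0|+\dots+|R_d|$. If we select one term in each minimum and substitute, every test becomes a linear inequality in $x$, which we call an \emph{expansion}.

\begin{proposition}\label{prop:rec}
The following sets are equal: the set of points that pass the tests~\eqref{eq:test}, the solution set of all expansions, and the projection to $\R^m$ of the system
\begin{equation}\label{eq:recsys}
y_j\le\ell_\rho(x)+\sum_{i<j}p_{\rho i}y_i\quad(j\in[d],\ \rho\in R_j),\qquad 0\le\ell_\rho(x)+\sum_{i\le d}p_{\rho i}y_i\quad(\rho\in R_0).
\end{equation}
\end{proposition}

\begin{proof}
By induction on $j$, every selection of terms gives a value of at least $\lambda_j(x)$, with equality if minimizing terms are selected. Hence the first two sets agree. Likewise, every solution of~\eqref{eq:recsys} has $y\le\lambda(x)$. So~\eqref{eq:recsys} is solvable for a given $x$ if and only if $y=\lambda(x)$ solves it, that is, if and only if $x$ passes the tests.
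\end{proof}

We prove our lower bounds for a wider class of systems. A \emph{monotone formulation of size $N$ with $k$ free variables} of a polyhedron $P\subseteq\R^m$ is a system
\begin{equation}\label{eq:form}
By+B'y'\le\ell(x)\qquad(y\in\R^d,\ y'\in\R^k)
\end{equation}
of $N$ inequalities whose solution set projects onto $P$, where $\ell:\R^m\to\R^N$ is affine and \emph{every row of $B$ has at most one positive entry}. All coefficients may be arbitrary real numbers, and $B'$ and $\ell$ are unrestricted. If free variables are not mentioned, we mean $k=0$.

Both~\eqref{eq:recsys} and the system \eqref{eq:sack1}, \eqref{eq:sack2} are monotone formulations. So are the Bellman inequalities of a Markov decision process whose costs depend affinely on $x$. For $k=0$, the feasible vectors $y$ over a point $x$ are closed under componentwise maximum. Systems with this sign pattern are classical~\cite{CV72}. They are dual to Leontief substitution systems, which underlie the polyhedral theory of dynamic programming~\cite{MRC90}.

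\begin{rem}\label{rem:closure}
If $P$ has a monotone formulation of size $N$ with $k$ free variables, then so does its preimage under any affine map. If $0\in P$, then the cone generated by $P$ has one of size at most $N$ with $k$ free variables. To see this, translate a solution of~\eqref{eq:form} with $x=0$ to the origin and keep only the inequalities that are tight there. They describe the cone generated by the translated solution set, and projecting commutes with generating cones.
\end{rem}

\section{The Lower Bound Method}\label{sec:method}

Once a lifting is fixed, each auxiliary variable becomes a real function on $P$. We will see that, in a monotone formulation, the functions needed to derive a facet are almost determined on that facet: after small corrections they are affine there. In the applications, a function can be affine on a random facet only if it has a well-defined ``value'' at a certain point off the facet. For a small formulation, these values will contradict the derivation of the facet.

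Let $P\subseteq\R^m$ be a full-dimensional polyhedron. A function $f:P\to\R$ is \emph{affine on} a facet $F$ if it agrees on $F$ with an affine function on $\R^m$. Let $\mathcal T$ be a set of functions on $P$, and let $x^\star\in\R^m$. A map $\ev:\mathcal T\to\R$ is a \emph{pseudo-evaluation at $x^\star$} if
\[
\alpha_1\ev(f_1)+\alpha_2\ev(f_2)+\alpha_3\ev(f_3)=g(x^\star)
\]
holds whenever $f_1,f_2,f_3\in\mathcal T$, $\alpha_1,\alpha_2,\alpha_3\in\R$, and $\alpha_1f_1+\alpha_2f_2+\alpha_3f_3$ agrees on all of $P$ with an affine function $g$. Nothing is required of longer linear combinations.

\begin{proposition}\label{prop:key}
Suppose that the full-dimensional polyhedron $P$ has a monotone formulation of size $N$ with $k$ free variables. Then there are a set $\cS$ of functions on $P$ and a set $\cW$ of linear spaces of functions on $P$, with
\[
|\cS|+|\cW|\le(N+1)^3\qquad\text{and}\qquad\dim W\le k+2\quad(W\in\cW),
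\]
such that for every facet $F$ of $P$ there are sets of functions $\cS_F\subseteq\cS$ and $\cC_F$, and a finite-dimensional space of functions $U_F$, with the following properties.
\begin{enumerate}
\item[(a)] The members of $\cS_F$ vanish on $F$, and the members of $\cC_F$ are affine on $F$.
\item[(b)] Every member of $\cC_F$ lies in some $W\in\cW$ with $W\subseteq U_F$.
\item[(c)] The functions in $U_F$ that are affine on $F$ form a subspace of codimension at most $k+1$.
\item[(d)] If $x^\star\notin\aff F$, then no pseudo-evaluation at $x^\star$ on $\cC_F\cup\cS_F$ vanishes on $\cS_F$.
\end{enumerate}
\end{proposition}

\begin{proof}
If a column of $B$ in~\eqref{eq:form} has no positive entry, we may delete its variable and all inequalities containing it without changing the projection. We may therefore assume $d\le N$. For each $x\in P$ choose a solution of~\eqref{eq:form}, and regard the $y_j$ and $y'_j$ as functions on $P$. Let $\cS$ consist of the nonnegative slack functions
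\[
\sigma_\rho=\ell_\rho-(By+B'y')_\rho\qquad(\rho\in[N]).
\]
Let $\cW$ consist of the spaces $\lin(g,g',y'_1,\dots,y'_k)$, where $g$ is zero, some $y_j$, or a partial sum $\sum_{i\le j}B_{\rho i}y_i$, and $g'$ is zero or some $y_j$. Then $|\cS|+|\cW|\le N+(N^2+N+1)(N+1)\le(N+1)^3$.

Let $F$ be a facet. The extreme rays of the projection cone $\{\mu\ge0\mid\mu^TB=0,\ \mu^TB'=0\}$ yield a description of $P$. As $P$ is full-dimensional, one of them is spanned by a vector $\mu$ such that $\mu^T\ell(x)\ge0$ defines $F$. Let $I$ be the support of $\mu$. By extremality, the rows of $(B,B')$ indexed by $I$ have rank $|I|-1$. Since $\sum_\rho\mu_\rho\sigma_\rho=\mu^T\ell$, the members of $\cS_F=\{\sigma_\rho\mid\rho\in I\}$ vanish on $F$. Thus
\begin{equation}\label{eq:tight}
(By+B'y')_\rho=\ell_\rho\quad\text{on }F\qquad(\rho\in I).
\end{equation}

Let $J$ index the columns of $B$ that have a nonzero entry in some row of $I$, and let $B_{IJ}$ be the corresponding submatrix. Each column of $B_{IJ}$ has a positive entry, because $\mu^TB=0$. Each row has at most one, so $|J|\le|I|$. Let $U_F$ be spanned by the $y_j$ with $j\in J$ and by $y'_1,\dots,y'_k$. By~\eqref{eq:tight}, property~(c) holds with codimension at most $|J|+k-(|I|-1)\le k+1$.

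Next we examine the kernel of $B_{IJ}$. If $B_{IJ}v=0$, then the sign condition and the triangle inequality give $B_{IJ}|v|\le0$, where $|v|$ is taken componentwise. Since $\mu$ is positive on $I$ and $\mu^TB=0$, this forces $B_{IJ}|v|=0$. So the kernel is closed under positive parts and componentwise minima. Hence its nonzero vectors of minimal support have constant sign, and any two of them are proportional or have disjoint supports. Such vectors span the kernel, which therefore has a basis $v^1,\dots,v^h$ of nonnegative vectors with disjoint supports. A row of $B_{IJ}$ that has a nonzero entry in the support of $v^a$ must have its unique positive entry there. Consequently,
\begin{equation}\label{eq:onesupport}
\text{each row of $B_{IJ}$ meets the support of at most one $v^a$.}
\end{equation}

Choose a \emph{pivot} $j_a$ in the support of $v^a$, scale so that $v^a_{j_a}=1$, and put $\tilde y=y_J-\sum_ay_{j_a}v^a$. Then $B_{IJ}\tilde y=B_{IJ}y_J$, and $\tilde y$ vanishes at the pivots. The non-pivot columns of $B_{IJ}$ form a basis of its column space. Append columns of $B'$, restricted to $I$, to obtain a matrix $D$ whose columns form a basis of the column space of $(B_{IJ},B'_I)$. We can then write
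\[
(By+B'y')_I=Df
\]
for a vector $f$ of functions. The component of $f$ belonging to a non-pivot column $j\in J$ is $\tilde y_j$ plus a linear combination of $y'_1,\dots,y'_k$. The remaining components are linear combinations of $y'_1,\dots,y'_k$.

Let $\cC_F$ consist of the components of $f$ and of all initial partial sums, including the empty one, of the sums $\sum_jD_{\rho j}f_j$ for $\rho\in I$. As $D$ has full column rank, \eqref{eq:tight} shows that all these functions are affine on $F$. This proves~(a). Each $\tilde y_j$ differs from $y_j$ by a multiple of at most one pivot variable. By~\eqref{eq:onesupport}, the same is true of $\sum_{i\le j,\,i\in J}B_{\rho i}\tilde y_i$ and $\sum_{i\le j}B_{\rho i}y_i$. This proves~(b).

Finally, let $\ev$ be a pseudo-evaluation at $x^\star$ that vanishes on $\cS_F$. It maps the zero function to zero. Two consecutive partial sums and one component of $f$ satisfy a relation with three terms, so $\ev((Df)_\rho)=\sum_jD_{\rho j}\ev(f_j)$ for $\rho\in I$. From $(Df)_\rho+\sigma_\rho=\ell_\rho$ we now get $\sum_jD_{\rho j}\ev(f_j)=\ell_\rho(x^\star)$. Summing with the weights $\mu_\rho$ gives $0=\mu^T\ell(x^\star)$, that is, $x^\star\in\aff F$. This proves~(d).
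\end{proof}

\section{Small Cliques and Path Sets}\label{sec:cliques}

For a graph $G=(V,E)$, let $\Cl(G)\subseteq\R^V$ be the convex hull of the origin, the vectors $e_u$ for $u\in V$, and the vectors $e_u+e_v$ for $uv\in E$. By~\cite{JK99} and \cite[Thm.~4.1]{KL11}, it is described by $x\ge0$ and the inequalities $2x(T)+x(\overline N(T))\le2$ for all stable sets $T$. Here $\overline N(T)$ is the set of nodes outside $T$ with no neighbor in $T$. Hence a nonnegative $x$ lies in $\Cl(G)$ if and only if
\[
\max\{\langle a,x\rangle\mid a\in\{0,1,2\}^V,\ a_u+a_v\le2\text{ for all }uv\in E\}\le2.
\]
The usual dynamic program over a tree decomposition computes this maximum, with one state for each bag and each restriction of $a$ to that bag. After a change of sign, it is a recursive lifting of size $2^{O(\tw(G))}|V|$, where $\tw(G)$ is the treewidth.

We show that the exponential dependence on treewidth is unavoidable. Let $G$ have maximum degree at most $\Delta\ge1$, and let $P$ be any polyhedron with
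\begin{equation}\label{eq:sandwich}
\Cl(G)\ \subseteq\ P\ \subseteq\ \{x\in\R^V\mid x(T)\le1\text{ for all stable sets }T\}.
\end{equation}
Suppose that $P$ has a monotone formulation of size $N$ with $k$ free variables, and take $\cS$ and $\cW$ from Proposition~\ref{prop:key}. We assume for now that $w=\tw(G)\ge8\Delta$, and put $s=\lfloor w/4\rfloor$.

We need two results from graph theory. By a theorem of Seymour and Thomas~\cite{ST93}, one can assign to each $X\subseteq V$ with $|X|\le w$ a component $\beta(X)$ of $G-X$ such that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. This component has more than $w-|X|$ nodes, since otherwise we could add all of them to $X$. In particular, it has more than $2\Delta$ nodes if $|X|\le3s$.

The second result concerns the \emph{edge classes} of a graph. These are the classes of the equivalence relation generated by the pairs of edges $uv,u'v$ that form an induced path. Gallai~\cite{Gal67} proved that the nodes covered by a class form a module: every other node is adjacent to all or to none of them. He also proved that, if a graph with at least two nodes and its complement are both connected, then exactly one class covers all nodes.

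A graph with more than $2\Delta$ nodes and degrees at most $\Delta$ has a connected complement. So for $|X|\le3s$, the component $\beta(X)$ has a unique class $K(X)$ covering all its nodes. Moreover, a proper module of $\beta(X)$ lies in the neighborhood of one node, and thus has at most $\Delta$ nodes. If $X\subseteq X'$ and $|X'|\le3s$, then $K(X')$ lies in a class of $\beta(X)$ covering more than $\Delta$ nodes. Therefore
\begin{equation}\label{eq:nested}
\varnothing\ne K(X')\subseteq K(X).
\end{equation}

For a function $f$ on $P$ and an edge $uv$, let
\[
\theta_{uv}(f)=f(e_u)+f(e_v)-f(e_u+e_v).
\]
For affine $f$ this is $f(0)$. Call $f$ \emph{tame} if there is a set $X$ of at most $s$ nodes such that $\theta_{uv}(f)=\theta_{u'v}(f)$ for every induced path $u,v,u'$ in $G-X$. In this case $\theta_{uv}(f)$ has the same value $\ev(f)$ for all $uv\in K(X)$. By~\eqref{eq:nested}, this value does not depend on $X$, and for any three tame functions there is one edge at which all three values are attained. Thus $\ev$ is a pseudo-evaluation at the origin on the set of tame functions.

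Now we choose a random facet. Mark each node independently with probability $1/2$. Let $T_0$ be the set of marked nodes without marked neighbors, and extend $T_0$ to a maximal stable set $T$. The inequality $x(T)\le1$ defines a facet $F$ of $P$. Indeed, it is tight at $e_u$ for $u\in T$, and at $e_u+e_v$ for each $v\notin T$ and each neighbor $u\in T$ of $v$, and these vectors span $\R^V$. Note that $0\notin\aff F$. Put
\[
\eta=4^{-(\Delta+1)}\qquad\text{and}\qquad L=\big\lfloor s/(2\Delta^2+2)\big\rfloor .
\]

\begin{proposition}\label{prop:bad}
For fixed $W\in\cW$ and $\sigma\in\cS$, each of the following events has probability at most $2^{k+2}(1-\eta/2)^{L+1}$.
\begin{enumerate}
\item[(i)] Some $f\in W$ is affine on $F$ but not tame.
\item[(ii)] The function $\sigma$ vanishes on $F$, but it is not a tame function with $\ev(\sigma)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) we reveal the marks in steps, starting from $W_0=W$ and $X_0=\varnothing$. Given $W_j$ and $X_j$, choose an induced path $u,v,u'$ in $G-X_j$ such that the linear functional $\theta_{uv}-\theta_{u'v}$ is nonzero on $W_j$. If there is none, stop. Otherwise reveal the marks of $u$, $u'$ and their neighbors. Obtain $X_{j+1}$ by adding to $X_j$ all nodes at distance at most two from $u$ or $u'$; there are at most $2\Delta^2+2$ of them. If $u,u'\in T_0$, let $W_{j+1}$ be the kernel of the functional in $W_j$. If not, let $W_{j+1}=W_j$.

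If $u,u'\in T_0$, then $e_u$, $e_{u'}$, $e_u+e_v$ and $e_{u'}+e_v$ lie in $F$, so $\theta_{uv}-\theta_{u'v}$ vanishes on all functions that are affine on $F$. Hence every $f\in W$ that is affine on $F$ belongs to all $W_j$. If the process stops after at most $L$ steps, all these $f$ are tame.

By the definition of $X_j$, no mark is revealed twice. So each step lowers the dimension with conditional probability at least $\eta$. Let $Z_j=2^{\dim W_j}$ if the process makes at least $j$ steps, and $Z_j=0$ otherwise. Then $\mathbb E Z_{j+1}\le(1-\eta/2)\,\mathbb E Z_j$ and $Z_0\le2^{k+2}$. The probability of making $L+1$ steps is at most $\mathbb EZ_{L+1}$, which gives the bound.

For (ii), let $X$ be the set of nodes $u$ such that $\sigma(e_u)\ne0$, or $\sigma(e_u+e_v)\ne0$ for some neighbor $v$. If $|X|\le s$, then $\sigma$ is tame with $\ev(\sigma)=0$. Otherwise $X$ contains $L+1$ nodes at pairwise distance at least three. They belong to $T_0$ independently, each with probability at least $\eta$. If one of them does, then $\sigma$ does not vanish on $F$.
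\end{proof}

If none of these events occurs, then by Proposition~\ref{prop:key}(a),(b) the map $\ev$ is defined on $\cC_F\cup\cS_F$ and vanishes on $\cS_F$. This contradicts~(d). Hence $(N+1)^3\,2^{k+2}(1-\eta/2)^{L+1}\ge1$. Using $L+1\ge w/(16\Delta^2+16)$, we get
\[
3\log_2(N+1)+k+2\ \ge\ \frac{\eta\,w}{32\Delta^2+32}.
\]
As $N\ge1$, the additive constant and the case $w<8\Delta$ can be absorbed into a constant factor. We arrive at the following result.

\begin{theorem}\label{thm:tw}
For every $\Delta$ there is a constant $\gamma_\Delta>0$ with the following property. If $G$ is a nonempty graph of maximum degree at most $\Delta$ and $P$ is a polyhedron satisfying~\eqref{eq:sandwich}, then every monotone formulation of $P$ of size $N$ with $k$ free variables satisfies
\[
\log_2(N+1)+k\ \ge\ \gamma_\Delta\tw(G).
\]
In particular, for a class of graphs of bounded degree, the polytopes $\Cl(G)$ have monotone formulations of polynomial size if and only if $\tw(G)=O(\log|V|)$.
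\end{theorem}

\begin{rem}
Up to sign, an input-convex maxout network is a recursion of the form~\eqref{eq:rec}; compare \cite[Prop.~3.3]{HL24}. Apply Theorem~\ref{thm:tw} to the right-hand polyhedron in~\eqref{eq:sandwich}. It follows that, in graphs of bounded degree, such networks of rank two need $2^{\Omega(\tw(G))}$ units to compute the maximum weight of a stable set. This extends the bound of Korhonen~\cite{Kor21} to real weights in the network, with a worse dependence on the degree.
\end{rem}

The \emph{path set polytope} of an acyclic digraph with nodes $s$ and $t$ is the convex hull of the characteristic vectors of the node sets of its $s$-$t$-paths~\cite{VV89}. Let $G$ be bipartite. Direct all edges from one side to the other, add new nodes $s$ and $t$, and add the arc $(s,t)$ as well as the arcs $(s,v)$ and $(v,t)$ for all $v\in V$. The path set polytope of this digraph is $\Cl(G)$ with two coordinates equal to one appended. Expanders of bounded degree have treewidth linear in their number of nodes~\cite{GM09}, and subdividing each edge makes them bipartite. Theorem~\ref{thm:tw} and Remark~\ref{rem:closure} thus give the next statement.

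\begin{theorem}
There are a constant $\gamma>0$ and, for infinitely many $n$, an acyclic digraph with $n$ nodes and $O(n)$ arcs such that every monotone formulation of its path set polytope with at most $\gamma n$ free variables has size $2^{\Omega(n)}$.
\end{theorem}

The flow formulations of these polytopes have size $O(n)$. So both the exponent and the number of free variables are optimal up to constant factors.

\section{Full Orbitopes}\label{sec:orb}

The lower bound of the previous section came from large treewidth. For $\Orb_{p,3}$, which has a flow formulation with four nodes per layer, we use arithmetic instead. We define a cone whose facets include one for each way of writing a certain number as an ordered sum of distinct powers of two, and we apply Proposition~\ref{prop:key} to these facets. Afterwards we find this cone as a tangent cone of an affine section of $\Orb_{p,3}$.

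Fix integers $n,r\ge1$ and put
\[
\omega=4^n,\qquad i_v=4nv\quad(0\le v\le2n+1),\qquad M=i_{2n+1},\qquad\Lambda_c=\omega^{(2n+1)(r+1-c)}\quad(c\in[r]).
\]
Define $w\in\R^{\{0,\dots,M\}}$ by
\[
\langle w,z\rangle=\sum_{v=0}^{2n}\omega^{-v}z_{i_v}-\omega^{-(2n+1)}z_M .
\]
Let $C_{n,r}$ be the cone of all vectors $\xi$, with coordinates $\xi_{c,i,t}$ and $\xi_*$, for which there are $z^1,\dots,z^r\in\R^{\{0,\dots,M\}}$ with
\begin{align}
z^c_i-2^tz^c_{i-1}&\le\xi_{c,i,t}\qquad(c\in[r],\ i\in[M],\ t\in\{0,1\}),\label{eq:cone1}\\
\sum_{c=1}^r\Lambda_c\langle w,z^c\rangle&\le\xi_*.\label{eq:cone2}
\end{align}
We abbreviate this system by $Hz\le\xi$, and write $H^{c,i}$ for the column of $H$ that belongs to $z^c_i$. The cone $C_{n,r}$ is the sum of the column space of $H$ and the nonnegative orthant, so it is full-dimensional.

For a bijection $\pi:[2n]\to\{0,\dots,2n-1\}$, let $\kappa(v)=\lfloor\pi(v)/2\rfloor$. The map $\kappa$ divides $[2n]$ into $n$ pairs and gives each pair its own \emph{level}. For uniformly random $\pi$ and given $\kappa$, the orders within the pairs are independent and uniform. We will use the following estimate of Littlewood--Offord type.

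\begin{proposition}\label{prop:LO}
Let $\theta\in\R^{2n}$ be such that no value is taken by more than two thirds of its components, and let $R$ be any real function of $\kappa$. For uniformly random $\pi$,
\[
\Pr\Big[\sum_{v=1}^{2n}\theta_v2^{\pi(v)}=R(\kappa)\Big]\le e^{-n/120}.
\]
\end{proposition}

\begin{proof}
Generate $\kappa$ in $n$ steps. In each step choose uniformly an unused element $u$, another unused element $v$, and an unused level $l$. Reversing the order within this pair changes the sum by $g=4^l|\theta_u-\theta_v|$ in absolute value. Call the step \emph{successful} if $g\ne0$ and $g\notin(g'/2,2g')$ for the value $g'$ of every earlier successful step.

Suppose that $j<n/12$ steps have been made. Given $u$, at least $2n/3-2j\ge n/2$ unused elements $v$ have $\theta_v\ne\theta_u$, so one of them is chosen with probability at least $1/4$. Given such a pair, each earlier step excludes at most one level, so an admissible level is chosen with probability at least $1-j/(n-j)\ge10/11$. Hence each of the first $\lceil n/12\rceil$ steps is successful with conditional probability at least $1/5$. The number $Y$ of successful steps therefore satisfies $\mathbb E\,2^{-Y}\le(9/10)^{n/12}\le e^{-n/120}$.

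The values $g$ of any two successful steps differ by a factor of at least two, so their subset sums are distinct. Given the outcome of all steps and the orders within the other pairs, the equation thus holds with probability at most $2^{-Y}$.
\end{proof}

To each $\pi$ we attach a height function $h:\{0,\dots,M\}\to\mathbb Z$ whose increments $\tau_i=h(i)-h(i-1)$ lie in $\{0,1\}$. We prescribe $h(0)=0$, $h(M)=2n(2n+2)$, and, for $v\in[2n]$,
\[
h(i_v-1)=2nv+2\kappa(v),\qquad h(i_v)=2nv+\pi(v),\qquad h(i_v+1)=2nv+2\kappa(v)+1 .
\]
Between $i_v+1$ and $i_{v+1}-1$, for $v<2n$, there are $4n-2$ steps, and $h$ must rise by a number between $1$ and $4n-3$. The first and the last stretch have $4n-1$ steps each, and $h$ must rise by a number between $2n$ and $4n-1$. In every stretch we place the rising steps first. Then $h$ is determined by $\kappa$ except at $i_1,\dots,i_{2n}$, and
\begin{equation}\label{eq:bits}
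\tau_{i_v}=\pi(v)-2\kappa(v),\qquad\tau_{i_v+1}=1-\tau_{i_v}\qquad(v\in[2n]).
\end{equation}
The weights $w$ were chosen so that, whatever $\pi$ is,
\begin{equation}\label{eq:coinc}
\sum_{i=0}^Mw_i2^{h(i)}=1+\sum_{v=1}^{2n}2^{\pi(v)}-2^{2n}=0.
\end{equation}

Now choose $\pi_1,\dots,\pi_r$ independently and uniformly, with associated $\kappa_c$, $h_c$ and $\tau^c$. Define a vector $\mu$, indexed by the rows of $H$, by
\[
\mu_*=1,\qquad\mu_{c,i,\tau^c_i}=\Lambda_c2^{-h_c(i)}\sum_{j<i}w_j2^{h_c(j)}>0,\qquad\mu_{c,i,1-\tau^c_i}=0 .
\]
Then $\mu^TH=0$. For the columns with $i<M$ this follows directly from the definition, and for $i=M$ it is~\eqref{eq:coinc}. The rows $(c,i,\tau_i^c)$ of $H$ are linearly independent, so up to scaling $\mu$ is the only linear dependence among the rows in its support. The face
\[
F=\{\xi\in C_{n,r}\mid\langle\mu,\xi\rangle=0\}
\]
contains the column space of $H$ and all $e_\rho$ with $\mu_\rho=0$. These span the hyperplane orthogonal to $\mu$. Hence $F$ is a facet, and $e_*\notin\aff F$.

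\begin{proposition}\label{prop:cone}
Every monotone formulation of $C_{n,k+2}$ of size $N$ with $k$ free variables satisfies $(k+2)(N+1)^3\ge e^{n/120}$.
\end{proposition}

\begin{proof}
Let $r=k+2$, and take $\cS$ and $\cW$ from Proposition~\ref{prop:key}. For a function $f$ on $C_{n,r}$, write $\tilde f=f-f(0)$ and define
\[
\delta_{c,i}(f)=\tilde f(H^{c,i})-\sum_\rho H^{c,i}_\rho\,\tilde f(e_\rho),\qquad
\varphi_c(f)=\sum_{i=0}^M2^{h_c(i)}\delta_{c,i}(f).
\]
These are linear functionals. The first does not depend on the random choices, and $\varphi_c$ depends only on $\pi_c$.

We claim that $\varphi_c(f)=0$ whenever $f$ is affine on $F$. Since $0\in F$, the function $\tilde f$ then agrees on $F$ with a linear function $g$. The vector $\zeta=\sum_i2^{h_c(i)}H^{c,i}$ vanishes on the support of $\mu$, by the definition of $\tau^c$ and by~\eqref{eq:coinc}. So all points that contribute to $\varphi_c(f)$ lie in $F$, and $\varphi_c(f)=g(\zeta)-\sum_\rho\zeta_\rho g(e_\rho)=0$.

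For $v\in[2n]$ we have $H^{c,i_v}_*=\Lambda_c\omega^{-v}$. Put
\[
\theta_{c,v}(f)=f(e_*)+\frac{\delta_{c,i_v}(f)}{\Lambda_c\omega^{-v}} .
\]
If $f$ is affine on the whole cone, this equals $f(e_*)$. Call $f$ \emph{$c$-tame} if more than two thirds of the numbers $\theta_{c,1}(f),\dots,\theta_{c,2n}(f)$ are equal, and let $\ev_c(f)$ be their common value. For any three $c$-tame functions there is an index $v$ at which all three values are attained. So $\ev_c$ is a pseudo-evaluation at $e_*$ on the $c$-tame functions.

Recall that $h_c$ is determined by $\kappa_c$ outside $i_1,\dots,i_{2n}$, and that $\sum_v2^{\pi_c(v)}$ is constant. For a fixed function $f$ we thus have
\[
\varphi_c(f)=\Lambda_c\sum_{v=1}^{2n}\theta_{c,v}(f)\,2^{\pi_c(v)}+(\text{a function of }\kappa_c).
\]
By Proposition~\ref{prop:LO},
\begin{equation}\label{eq:wild}
\Pr[\varphi_c(f)=0]\le e^{-n/120}\qquad\text{if $f$ is not $c$-tame.}
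\end{equation}

For $W\in\cW$ let $W^c=\{f\in W\mid\varphi_{c'}(f)=0\text{ for all }c'\ne c\}$. For each $c\in[r]$, $W\in\cW$ and $\sigma\in\cS$, consider the following events.
\begin{enumerate}
\item[(i)] The functional $\varphi_c$ vanishes on $W^c$, but some member of $W^c$ is not $c$-tame.
\item[(ii)] The function $\sigma$ vanishes on $F$, but it is not a $c$-tame function with $\ev_c(\sigma)=0$.
\end{enumerate}
The space $W^c$ is determined by the $\pi_{c'}$ with $c'\ne c$. Conditioning on these, and applying~\eqref{eq:wild} to one member of $W^c$ that is not $c$-tame, shows that (i) has probability at most $e^{-n/120}$.

For (ii), let $X$ be the set of all $v\in[2n]$ such that $\sigma(e_\rho)\ne0$ for one of the four indices $\rho=(c,i,t)$ with $i\in\{i_v,i_v+1\}$. Apart from $*$, these are the only rows in which $H^{c,i_v}$ is nonzero. If $\sigma$ vanishes on $F$, then $\sigma(0)=\sigma(H^{c,i_v})=0$. The terms with $\sigma(e_*)$ cancel in $\theta_{c,v}(\sigma)$, so $\theta_{c,v}(\sigma)=0$ for all $v\notin X$. Thus (ii) is impossible if $|X|<2n/3$. On the other hand, $\sigma$ can vanish on $F$ only if every $\rho$ with $\sigma(e_\rho)\ne0$ lies in the support of $\mu$. By~\eqref{eq:bits}, this prescribes the parity of $\pi_c(v)$ for every $v\in X$. If $|X|\ge2n/3$, it prescribes the order within at least $n/3$ pairs of $\kappa_c$. So (ii) has probability at most $2^{-n/3}\le e^{-n/120}$.

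Suppose that $r(N+1)^3<e^{n/120}$. Then we can fix $\pi_1,\dots,\pi_r$ so that none of these events occurs. By Proposition~\ref{prop:key}(c), the $k+2$ functionals $\varphi_1,\dots,\varphi_r$ vanish on a subspace of $U_F$ of codimension at most $k+1$. Hence one of them, say $\varphi_c$, is a linear combination of the others on $U_F$.

Let $f\in\cC_F$, and choose $W\in\cW$ with $f\in W\subseteq U_F$. Since $f$ is affine on $F$, it lies in $W^c$. By the choice of $c$, the functional $\varphi_c$ vanishes on $W^c$. As (i) does not occur, $f$ is $c$-tame. As (ii) does not occur, $\ev_c$ is also defined, and zero, on $\cS_F$. This contradicts Proposition~\ref{prop:key}(d).
\end{proof}

\begin{rem}
Replace $z$ by $-z$ in \eqref{eq:cone1}, \eqref{eq:cone2}, and declare $z^2_M,\dots,z^r_M$ to be free. This gives a monotone formulation of $C_{n,r}$ of size $O(rn^2)$ with $r-1$ free variables. So for every fixed $k$, allowing $k+1$ free variables instead of $k$ can reduce the size from $2^{\Omega(n)}$ to $O(n^2)$.
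\end{rem}

We turn to the orbitope. Read a vertex of $\Orb_{p,3}$ from top to bottom. Its \emph{state} after some rows is the pair $(a,b)\in\{0,1\}^2$, where $a=1$ if the first two columns have differed so far, and $b=1$ if the last two have. The next row $(x_1,x_2,x_3)\in\{0,1\}^3$ is admissible if $x_1\ge x_2$ whenever $a=0$, and $x_2\ge x_3$ whenever $b=0$. The vertices of $\Orb_{p,3}$ thus correspond to the paths that start in state $(0,0)$ in a layered network, whose arcs are the admissible pairs of a state and a row. The unit flows in this network form an extended formulation of size $O(p)$.

Let $u=\max\{a,b\}$, and let primes denote the values after the row. Checking the four states shows that every admissible row satisfies
\begin{equation}\label{eq:valid}
\begin{aligned}
u'&\le u+x_1,& u'&\le u+1-x_3,& a'&\le a+x_1,\\
b'&\le b+x_2,& b'&\le b+1-x_3,& a'+b'&\le a+u+x_1,\\
a'&\le2a+x_1-x_2,& b'&\le2b+x_2-x_3,& a'+b'&\le a+b+u+x_1-x_3,\\
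x_2-x_1&\le a,& x_3-x_2&\le b.
\end{aligned}
\end{equation}
The same inequalities hold for the averages of these quantities under any unit flow.

We give each row of the matrix one of six types, according to the word
\[
\ty S\,\ty D\,\ty G\ \Big(\big(\ty D^{4n}\,\ty E^{2n}\,\ty S\big)^{2n}\ \ty D^{4n}\,\ty E^{2n}\,\ty G\Big)^{r}\ \ty B\,\ty A .
\]
Its length is $p_0=5+r(2n+1)(6n+1)\le26rn^2$. We call the $r$ repeated parts \emph{phases}. Each phase has $M$ rows of type $\ty D$. The \emph{base flow} is the unit flow that, at every node, splits evenly among the rows listed for its state and type in the following table.
\[
\begin{array}{c|llll}
&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
\ty S&000,\ 100,\ 110&010&000&000\\
\ty D&000&000,\ 010&001&001\\
\ty E&111&011&001,\ 101,\ 111&011\\
\ty G&000,\ 100,\ 110&011&001&001,\ 011\\
\ty B&000&000&001&001\\
\ty A&000&010&000&010
\end{array}
\]
From the third row on, all four states are reached, so all listed arcs carry positive base flow. Let $\bar x\in\Orb_{p_0,3}$ be the projection of the base flow. We obtain $x(\xi)$ from $\bar x$ by adding
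\[
(0,\ \xi_{c,i,0},\ \xi_{c,i,0}-\xi_{c,i,1})
\]
to the $i$-th row of type $\ty D$ in phase $c$, for all $c$ and $i$, and by adding $(0,-\xi_*,0)$ to the last row.

\begin{proposition}\label{prop:embed}
The cone generated by $\{\xi\mid x(\xi)\in\Orb_{p_0,3}\}$ is $C_{n,r}$.
\end{proposition}

\begin{proof}
Suppose first that $x(\xi)$ is the projection of a unit flow. Let $\alpha$ and $\beta$ be the averages of $a$ and $b$ under this flow, minus their averages under the base flow. The following inequalities from~\eqref{eq:valid} are tight on all arcs listed for the respective type:
\[
\begin{array}{c|l}
\ty S&u'\le u+x_1,\quad b'\le b+x_2,\quad a'+b'\le a+u+x_1\\
\ty D&u'\le u+x_1,\quad a'\le a+x_1,\quad b'\le b+x_2,\quad b'\le2b+x_2-x_3\\
\ty E&u'\le u+1-x_3,\quad b'\le b+1-x_3,\quad a'\le2a+x_1-x_2\\
\ty G&u'\le u+x_1,\quad a'+b'\le a+b+u+x_1-x_3\\
\ty B&a'\le a+x_1,\quad x_3-x_2\le b\\
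\ty A&x_2-x_1\le a
\end{array}
\]
The entries occurring in the inequalities for $u'$ are the same in $x(\xi)$ as in $\bar x$. So, up to the end of the last phase, the average of $u$ never exceeds its base value. Subtracting the base equations from the other inequalities gives
\begin{equation}\label{eq:dev}
\begin{array}{c|l}
\ty S&\beta'\le\beta,\quad\alpha'+\beta'\le\alpha\\
\ty D&\alpha'\le\alpha,\quad\beta'\le2^t\beta+\xi_{c,i,t}\quad(t=0,1)\\
\ty E&\beta'\le\beta,\quad\alpha'\le2\alpha\\
\ty G&\alpha'+\beta'\le\alpha+\beta\\
\ty B&\alpha'\le\alpha,\quad0\le\beta\\
\ty A&-\xi_*\le\alpha
\end{array}
\end{equation}
where the terms $\xi_{c,i,t}$ are absent for the second row of the matrix.

For $0\le i<M$, let $z^c_i$ be the value of $\beta$ just before the $(i+1)$-st row of type $\ty D$ in phase $c$. Let $z^c_M$ be its value just before the last row of the phase. Rows of types $\ty E$ and $\ty S$ do not increase $\beta$, so~\eqref{eq:cone1} holds.

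Let $\psi_0$ be the value of $\alpha+\beta$ after the third row, and $\psi_c$ its value after phase $c$. By~\eqref{eq:dev} we have $\psi_0\le0$. Phase $c$ starts with $\alpha=\psi_{c-1}-z^c_0$. Its $v$-th part $\ty D^{4n}\ty E^{2n}\ty S$ turns $\alpha$ into at most $\omega\alpha-z^c_{i_v}$. Its final part leaves $\alpha+\beta$ at a value of at most $\omega\alpha+z^c_M$, where $\alpha$ is taken before that part. Together, these give
\begin{equation}\label{eq:phase}
\psi_c\le\omega^{2n+1}\big(\psi_{c-1}-\langle w,z^c\rangle\big).
\end{equation}
The last two rows yield $-\xi_*\le\psi_r$. Hence $-\xi_*\le-\sum_c\Lambda_c\langle w,z^c\rangle$, which is~\eqref{eq:cone2}. Thus $\xi\in C_{n,r}$.

Conversely, let $\xi$ and $z$ satisfy \eqref{eq:cone1} and~\eqref{eq:cone2}. We change the base flow row by row, leaving the first two rows as they are. We keep the average of $u$ unchanged. If the averages of $a$ and $b$ have changed by $\alpha$ and $\beta$, then the amounts of flow arriving in the states $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ have changed by
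\begin{equation}\label{eq:masses}
0,\qquad-\beta,\qquad-\alpha,\qquad\alpha+\beta .
\end{equation}

In the $i$-th row of type $\ty D$ of phase $c$ we will have $\beta=z^c_{i-1}$. There we aim at $\beta'=z^c_i$, and we put $\nu_t=2^t\beta+\xi_{c,i,t}-\beta'\ge0$. In a row of type $\ty G$ we aim at $\beta'=z^c_0$ if phase $c$ begins next, and at $\beta'=0$ after the last phase. In particular, $\beta=0$ in the last two rows. The next table lists the change of flow on each arc. All other arcs are unchanged.
\[
\renewcommand{\arraystretch}{1.1}
\begin{array}{c|l|l|l|l|l}
&(0,0)&(1,0)&(0,1)&(1,1)&(\alpha',\beta')\\\hline
\ty S&100:\,-\beta&010:\,-\beta&000:\,-\alpha&000:\,\alpha+\beta&(\alpha-\beta,\beta)\\
&110:\,\beta&&&&\\\hline
\ty D&&000:\,-\beta'-\nu_0&000:\,\nu_1&001:\,\alpha+\beta&(\alpha,\beta')\\
&&010:\,\beta'-\beta&001:\,-\alpha-\nu_1&&\\
&&011:\,\nu_0&&&\\\hline
\ty E&&011:\,-\beta&001:\,-\alpha&011:\,\alpha+\beta&(2\alpha,\beta)\\
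&&&101:\,\alpha&&\\
&&&111:\,-\alpha&&\\\hline
\ty G&100:\,\beta-\beta'&011:\,-\beta&001:\,-\alpha&001:\,\alpha-\beta+\beta'&(\alpha+\beta-\beta',\beta')\\
&110:\,\beta'-\beta&&&011:\,2\beta-\beta'&\\\hline
\ty B&&&001:\,-\alpha&001:\,\alpha&(\alpha,0)\\\hline
\ty A&&&000:\,-\alpha&000:\,\alpha+\xi_*&\\
&&&&010:\,-\xi_*&
\end{array}
\]
For every type, the changes leaving the four states sum to~\eqref{eq:masses}. The average of $u'$ is unchanged, and the averages of $a'$ and $b'$ change as in the last column. So flow conservation is preserved.

The projected row is unchanged for the types $\ty S$, $\ty E$, $\ty G$ and $\ty B$. For type $\ty A$ it changes by $(0,-\xi_*,0)$. For type $\ty D$ it changes by
\[
(0,\ \beta'-\beta+\nu_0,\ \beta+\nu_0-\nu_1)=(0,\ \xi_{c,i,0},\ \xi_{c,i,0}-\xi_{c,i,1}).
\]
The change of flow therefore projects to $x(\xi)-\bar x$.

The only changes on arcs without base flow are $\nu_0$, $\nu_1$ and $\alpha+\xi_*$. The first two are nonnegative. So is the third: now $\psi_0=0$ and~\eqref{eq:phase} holds with equality, so in the last row $\alpha=-\sum_c\Lambda_c\langle w,z^c\rangle\ge-\xi_*$. For small $\varepsilon>0$, the base flow plus $\varepsilon$ times the change is thus a nonnegative unit flow, and $x(\varepsilon\xi)\in\Orb_{p_0,3}$.
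\end{proof}

\begin{theorem}\label{thm:orb}
There is an absolute constant $\gamma>0$ such that, for all $p\ge1$, $q\ge3$ and $k\ge0$, every monotone formulation of the full orbitope $\Orb_{p,q}$ with $k$ free variables has size at least
\[
2^{\gamma\sqrt{p/(k+1)}}.
\]
In particular, for fixed $q$, the polytopes $\Orb_{p,q}$ have monotone formulations (without free variables) of size polynomial in $p$ if and only if $q\le2$.
\end{theorem}

\begin{proof}
Let $N$ be the size of the formulation. Since $\Orb_{p,q}$ is bounded and nonempty, $N\ge2$. We may delete free variables until the columns of $B'$ are linearly independent, because this preserves the projection and only strengthens the claim. So we may assume $k\le N$.

Let $r=k+2$ and $n=\lfloor\sqrt{p/(26r)}\rfloor$. If $n\ge1$, then $p_0\le p$. Setting all entries outside the first $p_0$ rows and the first three columns to zero defines a face of $\Orb_{p,q}$ that is a copy of $\Orb_{p_0,3}$. By Remark~\ref{rem:closure} and Proposition~\ref{prop:embed}, the cone $C_{n,k+2}$ has a monotone formulation of size at most $N$ with $k$ free variables. Proposition~\ref{prop:cone} gives
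\[
N^8\ge(N+2)(N+1)^3\ge e^{n/120}.
\]
Together with $N\ge2$, which also covers the case $n=0$, this shows $\log_2N=\Omega(n+1)$. The bound follows.

For $q=2$, the system \eqref{eq:sack1}, \eqref{eq:sack2} is a monotone formulation of size $8p$. For $q=1$, the orbitope is a cube.
\end{proof}

By Proposition~\ref{prop:rec}, it follows that every recursive lifting whose expansions describe $\Orb_{p,3}$ has size $2^{\Omega(\sqrt p)}$, no matter which extension it comes from. The same bound holds for every input-convex maxout network of rank two that has $\Orb_{p,3}$ as a sublevel set.

\section{Conclusions}

Orbisacks can be described by unfolding a monotone recursion of linear size. Full orbitopes with three or more columns admit no such recursion of polynomial size, and neither do path set polytopes or polytopes of small cliques in general. This remains true if cyclic dependencies and a considerable number of unrestricted variables are allowed. The sign condition is essential: the flows that serve as liftings for path sets and small cliques, for instance, can be computed by recursions of polynomial size if subtraction is permitted~\cite{HSer25}.

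For three columns, a formulation of size $O(p)$ yields $2^{O(p)}$ facets, and the list of facet inequalities is itself a monotone formulation. The smallest size of a monotone formulation of $\Orb_{p,3}$ thus lies between $2^{\Omega(\sqrt p)}$ and $2^{O(p)}$. We leave the correct order of the exponent open.

\end{document}
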